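\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{Rate-Distortion Function of the Stochastic Block Model under Hamming Distortion: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wafula, Vippathalla, Coon and Badiu determined the information rate-distortion function of the stochastic block model (SBM) under expected Hamming distortion. When the community labels are known to the encoder and the decoder, it is given exactly by reverse water-filling. Without the labels, the same formula holds up to $\mathcal{O}(n)$ for $n$ nodes and a fixed number of communities. We give a short, self-contained proof of this theorem in which no distortion allocation problem has to be solved. The binary entropy function is a mixture of the functions $\min\{t,1-t,u\}$, and for each of these the converse consists of two one-line bounds. The argument uses no Lagrange multiplier, no Fano inequality and no case analysis. It also covers the inhomogeneous Erd\H{o}s-R\'enyi (ER) model.
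\end{abstract}

\section{Introduction}

Large networks are costly to store and to transmit, and it is natural to ask how much can be saved by tolerating errors in some of the edges. For networks with communities, the standard model in which to ask this is the stochastic block model (SBM) \cite{Holland}. Its lossless compression was studied by Abbe \cite{Abbe} and by Bhatt et al.\ \cite{Bhatt}. Wafula, Vippathalla, Coon and Badiu \cite{Wafula} took up the lossy problem under Hamming distortion. They showed that the rate-distortion function conditioned on the community labels is given by reverse water-filling, and that the unconditional function differs from it by $\mathcal{O}(n)$. Lossy compression has also been studied for directed graphs \cite{Bustin} and for spatial networks \cite{Spatial}.

The derivations of this formula that we know of treat it as a resource allocation problem. They bound the rate of each edge by the Bernoulli rate-distortion function, which rests on Fano's inequality, and then find the best way to share the distortion among the edges. In \cite{Wafula}, the second step is recast as a convex program and solved through the Karush-Kuhn-Tucker (KKT) conditions. Later treatments of independent Bernoulli components also use these conditions \cite{RDP,Berman}. One can shorten the step by guessing the multiplier and checking a supporting-line inequality, in the manner of \cite{Gray72}, \cite[Thm.~9.4.1]{Gallager} or \cite{Liu}. Even then, the components above and below the water level need separate checks, and zero distortion, where the multiplier is infinite, must be set aside.

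The converse given here needs neither the Bernoulli rate-distortion function nor the allocation step. We measure the uncertainty of a bit with bias $t$ by $\min\{t,1-t,u\}$, where $u$ is a threshold. The total uncertainty about the edges that remains after seeing the reconstruction is at most what it was before, and it is also at most the distortion. The smaller of these two bounds is already the water-filling value. Integrating over $u$ turns this measure of uncertainty into entropy and completes the converse. The same lines apply to every distortion level and to all edge probabilities, including $0$, $1/2$ and $1$.

The ingredients are classical. Measuring uncertainty by a concave function of the posterior goes back to DeGroot \cite{DeGroot}. The integral we use is an instance of the known representation of information measures as mixtures of Bayes risks \cite{Liese,Reid}. Comparing distributions one threshold at a time is the basic device of majorization \cite{Marshall}, and it is used to order binary channels in \cite[Ch.~4]{RU}. The closest work in spirit is that of Sakai \cite{Sakai}, who derives sharp Fano-type inequalities by majorization. Our contribution is to obtain the reverse water-filling converse in this way, which to our knowledge has not been done before. The other two steps are standard, and we prove them in full. They are the backward test channel \cite[Thm.~10.3.1]{Cover} and Gray's comparison of conditional and unconditional rates \cite{Gray73}, both of which are also used in \cite{Wafula}.

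\section{Preliminaries}

A simple undirected graph $G_n$ on $[n]=\{1,\dots,n\}$, $n\ge2$, is identified with its edge indicators $E_{i,j}\in\{0,1\}$, $i<j$. All random variables take finitely many values, and information is measured in bits. The binary entropy function $h_2$ acts on matrices entry by entry.

\subsection{Random Graph Models}

In the inhomogeneous ER model, the $E_{i,j}$ are independent and $E_{i,j}\sim\mathrm{Bern}(p_{i,j})$.

Let $\mathbf{p}$ be a distribution on $[k]$, and let $\mathbf{W}=(w_{l,m})$ be a symmetric $k\times k$ matrix with entries in $[0,1]$. We write $(\X,G_n)\sim\mathrm{SBM}(n,\mathbf{p},\mathbf{W})$ if the labels $\X=(X_1,\dots,X_n)$ are i.i.d.\ with law $\mathbf{p}$ and, given $\X$, the $E_{i,j}$ are independent with $E_{i,j}\sim\mathrm{Bern}(w_{X_i,X_j})$.

\subsection{Rate-Distortion Functions}

The Hamming distortion $d(G_n,\hat G_n)$ is the number of pairs $i<j$ with $E_{i,j}\ne\hat E_{i,j}$. As in \cite{Wafula}, for $D\ge0$ we study the information rate-distortion functions
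\begin{equation*}
R_{G_n}(D)=\min_{P_{\hat G_n|G_n}} I(G_n;\hat G_n),
\qquad
R_{G_n|\X}(D)=\min_{P_{\hat G_n|G_n,\X}} I(G_n;\hat G_n|\X),
\end{equation*}
where both minima are subject to $\E[d(G_n,\hat G_n)]\le D$.

\subsection{An Integral for the Binary Entropy}

For $t\in[0,1]$ and $u\in[0,\frac12]$, let
\begin{equation*}
\tau_u(t)=\min\{t,\,1-t,\,u\}.
\end{equation*}
As a minimum of affine functions, $\tau_u$ is concave in $t$.

\begin{Lemma}\label{lem:int}
For every $t\in[0,1]$,
\begin{equation*}
h_2(t)=\frac{1}{\ln 2}\int_0^{1/2}\frac{\tau_u(t)}{u(1-u)}\,du .
\end{equation*}
\end{Lemma}

\begin{proof}
Both sides are symmetric about $t=\frac12$ and vanish at $t=0$. For $0<t\le\frac12$, the integral equals
\begin{equation*}
\int_0^t\frac{du}{1-u}+t\int_t^{1/2}\frac{du}{u(1-u)}
=-\ln(1-t)+t\ln\frac{1-t}{t}=h_2(t)\ln 2. \qedhere
\end{equation*}
\end{proof}

\section{Rate-Distortion Function of the SBM}

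For $u\in[0,\frac12]$, define
\begin{equation*}
\Delta(u)=\binom n2\sum_{l,m}p_lp_m\min\{w_{l,m},\,1-w_{l,m},\,u\},
\qquad D_0=\Delta(\tfrac12).
\end{equation*}
The function $\Delta$ is continuous and nondecreasing, and it takes every value from $\Delta(0)=0$ to $D_0$. The following is the main theorem of \cite{Wafula}.

\begin{Theorem}[RDF of the SBM]\label{thm:sbm}
Let $(\X,G_n)\sim\mathrm{SBM}(n,\mathbf{p},\mathbf{W})$, with Hamming distortion.
\begin{enumerate}
\item For $0\le D\le D_0$, choose $\mu\in[0,\frac12]$ so that the matrix $\mathbf{D}^*$ with entries $d^*_{l,m}=\min\{w_{l,m},1-w_{l,m},\mu\}$ satisfies $\mathbf{p}^T\mathbf{D}^*\mathbf{p}=D/\binom n2$, that is, $\Delta(\mu)=D$. Then
\begin{equation}\label{eq:main}
R_{G_n|\X}(D)=\binom n2\mathbf{p}^T\left[h_2(\mathbf{W})-h_2(\mathbf{D}^*)\right]\mathbf{p},
\end{equation}
and $R_{G_n}(D)$ equals the same expression plus $\mathcal{O}(n)$.
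\item For $D\ge D_0$, we have $R_{G_n|\X}(D)=0$ and $R_{G_n}(D)=\mathcal{O}(n)$.
\end{enumerate}
In both parts, the $\mathcal{O}(n)$ term lies between $0$ and $nH(\mathbf{p})\le n\log_2k$.
\end{Theorem}

\begin{proof}
See Section~\ref{sec:sbm}.
\end{proof}

\begin{Remark}
Restricting $\mu$ to $[0,\frac12]$ loses nothing, since raising $\mu$ beyond $\frac12$ does not change $\mathbf{D}^*$. In \cite{Wafula}, the second part is stated with an upper limit on $D$, which is not needed.
\end{Remark}

The second theorem of \cite{Wafula} comes out of the same proof.

\begin{Theorem}[RDF of the inhomogeneous ER model]\label{thm:er}
Let $G_n$ be an inhomogeneous ER graph, and let $0\le D\le\sum_{i<j}\min\{p_{i,j},1-p_{i,j}\}$. Choose $\mu\in[0,\frac12]$ so that the numbers $d_{i,j}=\min\{p_{i,j},1-p_{i,j},\mu\}$ sum to $D$. Then, under Hamming distortion,
\begin{equation*}
R_{G_n}(D)=\sum_{i<j}\left[h_2(p_{i,j})-h_2(d_{i,j})\right].
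\end{equation*}
\end{Theorem}

\begin{proof}
See Section~\ref{sec:er}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:sbm} and Theorem~\ref{thm:er}}

\subsection{Proof of Theorem~\ref{thm:sbm}}\label{sec:sbm}

We treat both parts together by taking $\mu=\frac12$ when $D\ge D_0$, so that $\Delta(\mu)=\min\{D,D_0\}$ in either case. Put $\theta_{i,j}=w_{X_i,X_j}$ and $\delta_{i,j}=\tau_\mu(\theta_{i,j})=d^*_{X_i,X_j}$. Then $\Delta(u)=\sum_{i<j}\E[\tau_u(\theta_{i,j})]$. We shall show that
\begin{equation}\label{eq:goal}
R_{G_n|\X}(D)=\sum_{i<j}\E[h_2(\theta_{i,j})]-\sum_{i<j}\E[h_2(\delta_{i,j})].
\end{equation}
This is \eqref{eq:main}, and it equals zero when $\mu=\frac12$. The first sum is $H(G_n|\X)$, because the edges are independent given $\X$. It therefore suffices to show that the second sum is the largest value of $H(G_n|\hat G_n,\X)$ under the distortion constraint.

\textbf{Lower bound on the rate:}
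Let $\hat G_n$ satisfy the constraint, and put $T_{i,j}=\mathbb{P}(E_{i,j}=1\mid\hat G_n,\X)$. Fix $u\in[0,\frac12]$. Since $\E[T_{i,j}\mid\X]=\theta_{i,j}$ and $\tau_u$ is concave, Jensen's inequality gives
\begin{equation}\label{eq:prior}
\sum_{i<j}\E[\tau_u(T_{i,j})]\le\Delta(u).
\end{equation}
The error probability $\mathbb{P}(E_{i,j}\ne\hat E_{i,j}\mid\hat G_n,\X)$ is either $T_{i,j}$ or $1-T_{i,j}$, so it is at least $\tau_u(T_{i,j})$. Hence
\begin{equation}\label{eq:dist}
\sum_{i<j}\E[\tau_u(T_{i,j})]\le D.
\end{equation}
Together, \eqref{eq:prior} and \eqref{eq:dist} give
\begin{equation}\label{eq:key}
\sum_{i<j}\E[\tau_u(T_{i,j})]\le\min\{\Delta(u),D\}=\Delta(\min\{u,\mu\})=\sum_{i<j}\E[\tau_u(\delta_{i,j})].
\end{equation}
The first equality holds because $\Delta$ is nondecreasing, $\Delta(u)\le D_0$ and $\Delta(\mu)=\min\{D,D_0\}$. The second holds because $\tau_u(\tau_\mu(t))=\min\{t,1-t,u,\mu\}$. Now divide \eqref{eq:key} by $u(1-u)\ln2$ and integrate over $(0,\frac12)$. By subadditivity of entropy and Lemma~\ref{lem:int},
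\begin{equation*}
H(G_n|\hat G_n,\X)\le\sum_{i<j}H(E_{i,j}|\hat G_n,\X)=\sum_{i<j}\E[h_2(T_{i,j})]\le\sum_{i<j}\E[h_2(\delta_{i,j})].
\end{equation*}

\textbf{Achievability of the lower bound:}
Since $\delta_{i,j}\le\theta_{i,j}\le1-\delta_{i,j}$, we can write $\theta_{i,j}=(1-q_{i,j})\delta_{i,j}+q_{i,j}(1-\delta_{i,j})$ with $q_{i,j}\in[0,1]$ a function of $\X$. Given $\X$, draw all the bits $\hat E_{i,j}\sim\mathrm{Bern}(q_{i,j})$ and $Z_{i,j}\sim\mathrm{Bern}(\delta_{i,j})$ independently, and set $E_{i,j}=\hat E_{i,j}\oplus Z_{i,j}$. Given $\X$, the $E_{i,j}$ are then independent $\mathrm{Bern}(\theta_{i,j})$ bits. So $(\X,G_n)$ has the required law, and the joint law defines a channel $P_{\hat G_n|G_n,\X}$. For this channel,
\begin{equation*}
\E[d(G_n,\hat G_n)]=\sum_{i<j}\E[\delta_{i,j}]=\Delta(\mu)\le D,
\qquad
H(G_n|\hat G_n,\X)=H\big((Z_{i,j})_{i<j}\,\big|\,\X\big)=\sum_{i<j}\E[h_2(\delta_{i,j})].
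\end{equation*}
This proves \eqref{eq:goal}.

\textbf{Removing the labels:}
Expanding $I(G_n,\X;\hat G_n)$ by the chain rule in two ways gives
\begin{equation*}
I(G_n;\hat G_n)-I(G_n;\hat G_n|\X)=I(\X;\hat G_n)-I(\X;\hat G_n|G_n).
\end{equation*}
If $\hat G_n$ is generated from $G_n$ alone, the last term vanishes and the right side is nonnegative. Hence $R_{G_n}(D)\ge R_{G_n|\X}(D)$. For the joint law constructed above, the right side is at most $H(\X)=nH(\mathbf{p})$, and the induced channel $P_{\hat G_n|G_n}$ meets the distortion constraint. Hence $R_{G_n}(D)\le R_{G_n|\X}(D)+nH(\mathbf{p})$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:er}}\label{sec:er}

The proof of \eqref{eq:goal} used only that, given $\X$, the edges are independent $\mathrm{Bern}(\theta_{i,j})$ bits. Apply it with $\X$ constant, $\theta_{i,j}=p_{i,j}$ and $\Delta(u)=\sum_{i<j}\tau_u(p_{i,j})$. \hfill$\square$

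\section{Conclusion and Future Work}

Under Hamming distortion, the reverse water-filling converse for the SBM and for the inhomogeneous ER model follows from the two bounds \eqref{eq:prior} and \eqref{eq:dist} and one elementary integral. The water level $\mu$ is the threshold at which the two bounds cross. Combining \eqref{eq:goal}, Lemma~\ref{lem:int} and the equalities in \eqref{eq:key} also gives a single expression that is valid for every $D\ge0$ and does not involve $\mu$:
\begin{equation*}
R_{G_n|\X}(D)=\frac1{\ln2}\int_0^{1/2}\frac{\max\{\Delta(u)-D,\,0\}}{u(1-u)}\,du .
\end{equation*}

Like the proof in \cite{Wafula}, this one only bounds the $\mathcal{O}(n)$ term in the unconditional rate. It would be interesting to determine that term, and to see whether the threshold argument extends to edges with more than two values.

\end{document}
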